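# Support recovery with shielded stochastic gates: oracle rates for linear models with latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $N$ samples, $D$ features, $K$ nonzero coefficients and Gaussian noise of known variance $\sigma^2$. The design is an arbitrary matrix of rank $h$ plus an independent sub-Gaussian matrix whose covariance is well conditioned after an unknown rescaling of the columns. Known polynomial-time guarantees in this generality are quadratic in $K$. We add to the stochastic gates on the features a second layer of gates on sample space, learned by one semidefinite program. The resulting estimator has prediction error $O(\sigma^2(K\log D+h)/N)$ once $N\gtrsim (K+h+\min(K,h)^2)\log D$. For Gaussian designs, a multi-batch version recovers the exact support under a signal-strength condition that is optimal up to a logarithmic factor. A low-degree bound, adapted from earlier work, gives evidence that efficient algorithms cannot avoid the term $\min(K,h)^2$.

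**Keywords:** support recovery, stochastic gates, correlated designs, latent factors, semidefinite programming, computational-statistical gaps

## 1 Introduction

How many samples does an efficient algorithm need to recover a sparse coefficient vector when the features share a few unobserved causes? Exhaustive search predicts well from about $K\log D$ Gaussian samples, however the features are correlated. Efficient methods are much more fragile, and a single latent factor can destroy their usual guarantees.

Stochastic gates (STG) [YLNK20] select features by multiplying each coefficient by a random gate and penalizing the expected number of open gates. Jana, Li, Yamada and Lindenbaum [JLYL21] showed that in a linear model the coefficients can be optimized in closed form, through the Hadamard product of $X^{\mathsf T}X$ with the second moments of the gates. They proved consistency when $D/N\to0$, and observed that correlated features increase the required sample size. Their formula suggests a reason. The noise injected by a gate is proportional to the norm of its whole column, including the part shared with other columns. If $x_1=f+\delta w_1$ and $x_2=f+\delta w_2$, the signal $(x_1-x_2)/\delta$ has size of order one, but gating it injects noise of order $1/\delta$.

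Factor-adjusted regression [KS11, FKW20] and spectral preconditioning [JR15, CBM20] remove shared components that are visible in the sample spectrum. When $N\ll D$, a factor that affects only a few features is not visible there. The closest work without such restrictions is that of Kelner, Koehler, Meka and Rohatgi [KKMR24]. They show that the standardized LASSO can fail in latent factor models, and repair it with an iteratively computed column scaling. Their sample size and error bound both contain $K^2\log D$, even for one factor. They also give evidence that a quadratic sample size is necessary, using an instance with about $K$ factors.

We show that the quadratic cost is governed by $\min(K,h)$, and that it affects only the sample size at which estimation begins to work. Under Assumption F below, our estimator satisfies
$$
\frac{\|X(\hat\beta-\beta^*)\|_2^2}{N}\lesssim\frac{\sigma^2(K\log D+h)}{N}
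\qquad\text{when}\qquad
N\gtrsim\big(K+h+\min(K,h)^2\big)\log D .
$$
This is the usual rate for an oracle that observes the factors. For $h\le\sqrt K$, both expressions match the bounds for exhaustive search. The loadings and column scales are arbitrary, and they affect the running time only through a logarithm. For Gaussian designs we also obtain out-of-sample bounds, exact support recovery, and an error bound linear in $K$ for covariances with a few outlying eigenvalues.

The method shields a random subspace of $\mathbb R^N$ from the gate noise. The requirement that the unshielded columns be certifiably well conditioned *after normalization* is convex in the mean projector of this subspace. The shield and the column scaling can therefore be found together. The solution need not identify the factors, but any two low-trace solutions give comparable scales to all but $O(h)$ columns. The certificate, whose cost is quadratic, is needed only on those columns. We use Poisson feature gates, which make the supervised step convex. We make no claim about gradient descent on the clipped Gaussian gates of [JLYL21].

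The program is related to minimum-trace factor analysis [SCPW12], coherence-reducing projections [E07], and certificates for sparse eigenvalues [dEJL07, DKWB21]. The proofs use Maurey's sampling argument as in [O16], maximal-volume submatrices [GT01], debiasing [ZZ14, JM14], and leverage-score reweighting [CLM+15].

Section 1.1 gives the model and Section 2 the algorithm. Section 3 proves the guarantees. Section 4 discusses the necessity of the quadratic term.

### 1.1 Problem setting

We observe $X\in\mathbb R^{N\times D}$ and
$$
y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N)\ \text{independent of }X .
$$
The value $\sigma>0$ is known. The support $S$ of $\beta^*$ has at most $K$ elements. Throughout, $K,h\ge1$ and $D\ge2$.

**Assumption F.** $X=F+W\Delta$, where $F$ is a fixed matrix of rank at most $h$ and $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_D)\succ0$. The rows $w$ of $W$ are i.i.d. and centered. Their covariance $\Psi$ satisfies $\kappa^{-1}I\preceq\Psi\preceq I$, and $\mathbb P[|w^{\mathsf T}u|>x]\le2e^{-x^2/L^2}$ for all unit vectors $u$.

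The constants $\kappa,L$ are known, while $F,\Delta,\Psi$ are not. A random $F$ independent of $W$ is covered by conditioning. This includes the *Gaussian factor model*, in which the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma-\Delta\Psi\Delta$ is positive semidefinite of rank at most $h$.

Positive constants $c,C$ depend only on $\kappa,L$ and may change between lines. We write
$$
A=[a_1,\dots,a_D]=\frac X{\sqrt N},\qquad b=\frac y{\sqrt N},\qquad \xi=\frac{\epsilon}{\sqrt N},\qquad \lambda=6\sigma\sqrt{\frac{\log D}N}.
$$
The symbol $\odot$ is the Hadamard product, and $\|\cdot\|$ is the Euclidean or spectral norm. For weights $\omega\ge0$, put $\|v\|_{\omega,q}=\|\omega\odot v\|_q$.

## 2 The Shielded-STG algorithm

Give each vector of an orthonormal basis of $\mathbb R^N$ a Bernoulli gate. Let $\Pi$ project onto the span of the vectors whose gates are open, and call $Q=\mathbb E\Pi$ the *shield*. As the basis and the gate probabilities vary, $Q$ ranges over the convex set $0\preceq Q\preceq I$. The expected number of open gates is $\operatorname{tr}Q$. Define
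$$
M=A^{\mathsf T}(I-Q)A,\qquad \omega_d=\sqrt{M_{dd}},\qquad \Gamma=\mathrm{diag}(\omega_1^2,\dots,\omega_D^2),\qquad \|v\|_M^2=v^{\mathsf T}Mv .
$$
Note that $\|v\|_M\le\|Av\|$.

Give the features independent gates $z_d\sim\mathrm{Poisson}(p_d)$, with $p_d>0$, independent of $\Pi$. Their fluctuations act only outside the range of $\Pi$:
$$
\mathsf{Risk}(\theta,p)=\mathbb E\big\|b-\Pi A(\theta\odot p)-(I-\Pi)A(\theta\odot z)\big\|^2+\lambda^2\sum_dp_d .
$$
The next statement adapts the formula of [JLYL21] and uses the equivalence of adaptive ridge regression with the LASSO [G98].

**Theorem 1.** *With $\beta=\theta\odot p$,*
$$
\mathsf{Risk}(\theta,p)=\|b-A\beta\|^2+\theta^{\mathsf T}\big(M\odot\mathrm{Cov}(z)\big)\theta+\lambda^2\sum_dp_d .
$$
*This function is jointly convex in $(\beta,p)$. For fixed $\beta$, its infimum over $p$ is*
$$
\|b-A\beta\|^2+2\lambda\|\beta\|_{\omega,1}.\tag{1}
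$$

It remains to choose the shield. Fix $\alpha\in(0,1]$, $\eta>0$ and an integer $t\ge2$. Call $Q$ **admissible of order $t$** if there is a symmetric matrix $Z$ with zero diagonal such that
$$
M+Z\succeq\alpha\Gamma,\qquad\quad Z_{TT}\preceq\eta\sqrt{|T|}\;\Gamma_{TT}\quad\text{for all }|T|\le t.\tag{2}
$$
Both $M$ and $\Gamma$ are affine in $Q$, so these are linear matrix inequalities in $(Q,Z)$. The constraints with $|T|=2$ say that $|Z_{dj}|\le\sqrt2\,\eta\,\omega_d\omega_j$. The shield $Q=I$ is always admissible.

> **Algorithm 1 (Shielded-STG).** *Input:* $X,y,\sigma,\alpha,\eta,t$.
>
> 1. Find an admissible shield $\hat Q$ of order $t$ whose trace is within $1$ of the minimum. Let $\omega$ be its weights.
> 2. Return a minimizer $\hat\beta$ of (1).

**Remark 1.** Rescaling the columns of $X$ changes neither the admissible shields nor the fitted values for a given shield. To bound the running time, normalize the columns of $A$. The feasible set of (2) is then bounded. Under the hypotheses of Theorem 2, the point constructed in Lemma 5 satisfies (2) with slack at least $c\eta\min_d\delta_d^2$. Moving its shield slightly toward $I/2$ gives a feasible ball of radius $\min_d\delta_d^2/\mathrm{poly}(N,D)$. The ellipsoid method [GLS88] therefore performs Step 1 in time polynomial in $N$, $D^t$ and $\log\max_d(\|a_d\|/\delta_d)$. Step 2 is a convex quadratic program. Our polynomial-time claims refer to this bound with $t=2$.

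*Proof of Theorem 1.* The vector inside the norm is $b-A\beta-(I-\Pi)A(\theta\odot(z-p))$. Its last term has mean zero. Since $(I-\Pi)^2=I-\Pi$, the expected squared norm of that term is
$$
\theta^{\mathsf T}(M\odot\mathrm{Cov}(z))\theta=\sum_d\omega_d^2\beta_d^2/p_d .
$$
Each function $\beta_d^2/p_d$ is jointly convex, and $\inf_{p_d>0}(\omega_d^2\beta_d^2/p_d+\lambda^2p_d)=2\lambda\omega_d|\beta_d|$. ∎

## 3 Theoretical guarantees of the Shielded-STG

The following is the main result. The algorithm does not need to know $K$ or $h$.

**Theorem 2 (Oracle rate).** *There are constants $C_0,C$ for which the following holds. Suppose that Assumption F holds and $N\ge C(h+t)\log D$. Run Algorithm 1 with $\alpha=1/(2\kappa)$ and $\eta=C_0\sqrt{\log D/N}$.*

*With probability at least $1-D^{-3}$ over $X$, there is a set $E$ of at most $8h$ features, not depending on $\beta^*$ or $\epsilon$, with the following property. For every $\beta^*$ with $|S|\le K$ and*
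$$
N\ge C\Big(K+\frac{|S\cap E|^2}{t}\Big)\log D,\tag{3}
$$
*the error $v=\hat\beta-\beta^*$ satisfies, with probability at least $1-3D^{-3}$ over $\epsilon$,*
$$
\|Av\|^2+\|\Delta v\|^2+\lambda\|v\|_{\omega,1}\le\frac{C\sigma^2(K\log D+h)}N.\tag{4}
$$
*In the Gaussian factor model, the same bound holds for the out-of-sample error $v^{\mathsf T}\Sigma v$, outside a further event of probability $e^{-cN}$.*

**Remark 2.** Since $|S\cap E|\le8\min(K,h)$, every support is covered when
$$
N\gtrsim\big(K+h+t+\min(K,h)^2/t\big)\log D .
$$
Larger $t$ thus trades running time for samples. A uniformly random support meets $E$ with probability at most $8Kh/D$. So if $Kh=o(D)$, then $N\gtrsim(K+h)\log D$ suffices for most supports, with $t=2$. The rate in (4) is minimax optimal when $h\le K\log D$ and $K\le D^{0.99}$, because an error of order $\sigma^2K\log(D/K)/N$ is unavoidable even for independent Gaussian features [V12].

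The proof uses five lemmas. The first turns admissibility into a restricted eigenvalue inequality.

**Lemma 3.** *If $Q$ is admissible of order $t$ and $\eta\sqrt t\le\alpha/2$, then for every $v$,*
$$
\|v\|_{\omega,2}^2\le\frac2\alpha\|v\|_M^2+\frac{4\eta}{\alpha\sqrt t}\|v\|_{\omega,1}^2 .
$$

*Proof.* If $\omega_d=0$, then row $d$ of both $M$ and $Z$ vanishes. We may therefore discard such coordinates and rescale the others so that $\Gamma=I$.

For $v\neq0$, draw $d_1,\dots,d_t$ independently with probabilities $|v_d|/\|v\|_1$. Put $\tilde v=t^{-1}\|v\|_1\sum_i\mathrm{sign}(v_{d_i})e_{d_i}$. Since $Z$ has zero diagonal,
$$
\mathbb E\,\tilde v^{\mathsf T}Z\tilde v=(1-t^{-1})\,v^{\mathsf T}Zv,\qquad
\mathbb E\|\tilde v\|^2=(1-t^{-1})\|v\|^2+t^{-1}\|v\|_1^2 .
$$
The vector $\tilde v$ is $t$-sparse, so $\tilde v^{\mathsf T}Z\tilde v\le\eta\sqrt t\,\|\tilde v\|^2$. Hence $v^{\mathsf T}Zv\le\eta\sqrt t\,(\|v\|^2+2\|v\|_1^2/t)$. Insert this in $\alpha\|v\|^2\le\|v\|_M^2+v^{\mathsf T}Zv$ and rearrange. ∎

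We will use the following observation twice. Let $Q$ be a shield with weights $\omega$ and $\operatorname{tr}Q\le r$. Let $\tilde A$ have columns $a_d/c_d$ for $d\in B$, where $c_d>0$, and put $\tilde G=\tilde A^{\mathsf T}\tilde A$. Then there is an orthogonal projector $R$ on $\mathbb R^B$ with
$$
\operatorname{tr}R\ge|B|-2r,\qquad \operatorname{tr}(R\tilde G)\le2\sum_{d\in B}\omega_d^2/c_d^2.\tag{5}
$$
Indeed, let $U$ project onto the eigenvectors of $Q$ with eigenvalue above $1/2$. Its rank is at most $2r$, and $I-U\preceq2(I-Q)$. Let $R$ project onto the kernel of $U\tilde A$. Then
$$
\operatorname{tr}(R\tilde G)=\|(I-U)\tilde AR\|_F^2\le\|(I-U)\tilde A\|_F^2,
$$
which gives (5).

**Lemma 4 (The scales are almost unique).** *Let $Q,Q'$ be admissible shields with weights $\omega,\omega'$. Suppose that both traces are at most an integer $r\ge1$, and that $128\,r\eta^2\le\alpha^2$. Then fewer than $4r$ indices satisfy $\omega_d^2>8\omega_d'^2/\alpha$.*

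*Proof.* Suppose that $B$ consists of $m=4r$ such indices. Apply (5) to $Q'$ with $c_d=\omega_d$. This gives $\operatorname{tr}R\ge m/2$ and $\operatorname{tr}(R\tilde G)<\alpha m/4$.

Admissibility of $Q$ gives $\tilde G\succeq\alpha I-\tilde Z$, where every entry of $\tilde Z$ has modulus at most $\sqrt2\eta$. Therefore
$$
\operatorname{tr}(R\tilde G)\ge\alpha\operatorname{tr}R-\|R\|_F\|\tilde Z\|_F\ge\frac{\alpha m}2-\eta\sqrt{8r}\,m\ge\frac{\alpha m}4 ,
$$
a contradiction. ∎

Next we show that the true factors give an admissible shield. Suppose that $h\le N/2$. Let $P$ project onto a fixed $h$-dimensional subspace containing the columns of $F$, and put $\hat\Psi=W^{\mathsf T}(I-P)W/(N-h)$.

For a fixed unit vector $u$, the entries of $Wu$ are independent, centered and sub-Gaussian. The Hanson–Wright inequality [RV13] gives
$$
\mathbb P\big[|u^{\mathsf T}(\hat\Psi-\Psi)u|>x\big]\le2e^{-cNx^2},\qquad 0\le x\le1.\tag{6}
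$$
Take a $1/4$-net of size at most $9^{|T|}$ on the unit sphere of each $\mathbb R^T$. By a union bound, with probability at least $1-D^{-3}$,
$$
\|(\hat\Psi-\Psi)_{TT}\|\le C_1\sqrt{|T|\log D/N}\tag{7}
$$
for every $T$ for which the right side is at most $1$. Neither (6) nor (7) uses the lower bound on $\Psi$.

**Lemma 5.** *Let $\alpha=1/(2\kappa)$ and $\eta\le1/2$. Suppose that $\hat\Psi_{dd}\le5/4$ for all $d$, and that a symmetric matrix $\mathcal E$ satisfies*
$$
\hat\Psi+\mathcal E\succeq\kappa^{-1}I,\qquad \|\mathcal E_{TT}\|\le\frac{\eta\sqrt{|T|}}{3\kappa}\quad\text{for }|T|\le s .
$$
*Then $P$ is admissible of order $s$, and its weights satisfy $c\delta_d\le\omega_d^*\le C\delta_d$.*

*Proof.* Put $\Delta_0=(1-h/N)^{1/2}\Delta$. The shield $P$ has $M=\Delta_0\hat\Psi\Delta_0$. Since $|\mathcal E_{dd}|\le1/(6\kappa)$, we have $5/(6\kappa)\le\hat\Psi_{dd}\le5/4$. This proves the claim about the weights.

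Let $\mathcal E^\circ$ be $\mathcal E$ with its diagonal set to zero, and take $Z=\Delta_0\mathcal E^\circ\Delta_0$. Then
$$
M+Z\succeq\frac5{6\kappa}\Delta_0^2\succeq\frac2{3\kappa}\Gamma,\qquad
Z_{TT}\preceq\frac{2\eta\sqrt{|T|}}{3\kappa}(\Delta_0^2)_{TT}\preceq\frac45\eta\sqrt{|T|}\,\Gamma_{TT}.\qquad∎
$$

**Lemma 6.** *Fix $X$, a shield $Q$ and $\phi\ge1$. Suppose that*
$$
\|v_S\|_{\omega,1}\le\phi\|Av\|+\tfrac18\|v\|_{\omega,1}\quad\text{for all }v.\tag{8}
$$
*With probability at least $1-3D^{-3}$, the following statements hold.*

*(a) The error $v$ of any minimizer of (1) satisfies $\|Av\|^2+\lambda\|v\|_{\omega,1}\le C(\lambda^2\phi^2+\sigma^2\operatorname{tr}Q/N)$.*

*(b) If (8) holds with $\|v\|_M$ in place of $\|Av\|$, then any minimizer $\tilde\beta$ of*
$$
(b-A\beta)^{\mathsf T}(I-Q)(b-A\beta)+2\lambda\|\beta\|_{\omega,1}\tag{9}
$$
*satisfies $\|\tilde\beta-\beta^*\|_{\omega,1}\le C\lambda\phi^2$.*

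*Proof.* The Gaussian variable $\xi^{\mathsf T}(I-Q)a_d$ has variance at most $\sigma^2\omega_d^2/N$. Also $\mathbb E\|Q\xi\|^2\le\sigma^2\operatorname{tr}Q/N$. By Gaussian concentration, with the stated probability,
$$
|\xi^{\mathsf T}(I-Q)a_d|\le\frac{\lambda\omega_d}2\ \text{ for all }d,\qquad
\|Q\xi\|\le\nu:=\sigma\sqrt{\operatorname{tr}Q/N}+\frac\lambda2 .
$$
On this event $\xi^{\mathsf T}Av\le\nu\|Av\|+\frac\lambda2\|v\|_{\omega,1}$. Comparing the values of (1) at $\hat\beta$ and $\beta^*$ gives
$$
\|Av\|^2+\lambda\|v\|_{\omega,1}\le2\nu\|Av\|+4\lambda\|v_S\|_{\omega,1}.
$$
By (8),
$$
\|Av\|^2+\tfrac\lambda2\|v\|_{\omega,1}\le(2\nu+4\lambda\phi)\|Av\|.
$$
Thus $\|Av\|\le2\nu+4\lambda\phi$, and (a) follows.

For (9) the noise term is $\xi^{\mathsf T}(I-Q)Av$. The same computation applies with $\|v\|_M$ in place of $\|Av\|$ and with $\nu=0$. ∎

The last lemma passes from in-sample to out-of-sample error. It needs no factor structure.

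**Lemma 7.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ for any $\Sigma$. With probability at least $1-e^{-cN}$, every shield $Q$ with $N\ge C(1+\operatorname{tr}Q)\log D$ satisfies*
$$
v^{\mathsf T}\Sigma v\le2\|Av\|^2+\frac{C\log D}N\|v\|_{\omega,1}^2\quad\text{for all }v .
$$

*Proof.* Put $s=\lfloor cN/\log D\rfloor$. Apply the bound on the least singular value of a Gaussian matrix to each support of size $s$. With the stated probability, $u^{\mathsf T}\Sigma u\le2\|Au\|^2$ for every $s$-sparse $u$.

Let $r=1+\lfloor\operatorname{tr}Q\rfloor$, so that $4r\le s/2$. Put $c_d=\omega_d+\varepsilon$ with $\varepsilon>0$. We claim that some set $B$ with $|B|\le4r$ satisfies
$$
\mathrm{dist}(a_d,\mathrm{span}\,A_B)^2\le8c_d^2\quad\text{for all }d.\tag{10}
$$
This is clear if $A$ has rank at most $4r$. Otherwise, choose $B$ of size $4r$ to maximize the volume spanned by the vectors $a_j/c_j$, $j\in B$. For $d\notin B$, let $\tilde G$ be the Gram matrix of these vectors on $B\cup\{d\}$, and put $m=4r+1$.

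If $\tilde G$ is singular, the distance in (10) is zero. If not, maximality of $B$ and Cramer's rule show that $(\tilde G^{-1})_{dd}$ is the largest diagonal entry of $\tilde G^{-1}$. By (5) and Cauchy–Schwarz,
$$
m^2/4\le(\operatorname{tr}R)^2\le\operatorname{tr}(R\tilde G)\operatorname{tr}(R\tilde G^{-1})\le2m\operatorname{tr}\tilde G^{-1}.
$$
Hence $(\tilde G^{-1})_{dd}\ge1/8$, which is (10).

For $d\notin B$, choose $g_d$ with $g_d-e_d$ supported on $B$ and $\|Ag_d\|^2\le8c_d^2$. Write $v=v^0+\sum_{d\notin B}v_dg_d$, where $v^0$ is supported on $B$. Put $V=\sum_{d\notin B}c_d|v_d|$. If $V=0$, then $v$ is $s$-sparse and we are done.

Otherwise, draw $\ell=\lfloor s/2\rfloor$ indices $d_i\notin B$ independently with probabilities $c_d|v_d|/V$. Put
$$
\tilde v=v^0+\frac V\ell\sum_i\mathrm{sign}(v_{d_i})\frac{g_{d_i}}{c_{d_i}} .
$$
This vector is $s$-sparse and has mean $v$. Therefore
$$
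v^{\mathsf T}\Sigma v\le\mathbb E\,\tilde v^{\mathsf T}\Sigma\tilde v\le2\,\mathbb E\|A\tilde v\|^2\le2\|Av\|^2+16V^2/\ell .
$$
Finally, bound $V$ by $\|v\|_{\omega,1}+\varepsilon\|v\|_1$ and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Take $C_0=3\kappa C_1$ and work on the event (7). Put $s=\lfloor\alpha^2/(4\eta^2)\rfloor$, so that $s\ge t$ when $C$ is large. Lemma 5, with $\mathcal E=\Psi-\hat\Psi$, shows that $P$ is admissible of order $s$. Its weights $\omega_d^*$ are comparable to $\delta_d$. In particular, $\operatorname{tr}\hat Q\le h+1\le2h$.

Apply Lemma 4 to $\hat Q$ and $P$, in both orders, with $r=2h$. We obtain sets $E,E'$ of size at most $8h$ such that
$$
\omega_d\le C\delta_d\quad(d\notin E),\qquad\quad \delta_d\le C\omega_d\quad(d\notin E').\tag{11}
$$
Lemma 3, applied to $P$ at order $s$, gives
$$
\|\Delta v\|\le C\|Av\|+C\eta\|\Delta v\|_1\quad\text{for all }v .
$$
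By (11), $\|\Delta v\|_1\le C\|v\|_{\omega,1}+\sqrt{8h}\,\|\Delta v\|$. Since $\eta\sqrt h$ is small, the last term can be absorbed. This gives
$$
\|\Delta v\|\le C\|Av\|+C\eta\|v\|_{\omega,1}.\tag{12}
$$

Now use Lemma 3 for $\hat Q$ on $S\cap E$, and use (11) and (12) on $S\setminus E$:
$$
\begin{aligned}
\|v_S\|_{\omega,1}&\le\sqrt{|S\cap E|}\;\|v\|_{\omega,2}+C\sqrt K\,\|\Delta v\|\\
&\le C\sqrt K\,\|Av\|+C\bigg(\sqrt{\frac{\eta\,|S\cap E|}{\sqrt t}}+\eta\sqrt K\bigg)\|v\|_{\omega,1}.
\end{aligned}
$$
By (3), the last coefficient is at most $1/8$. So (8) holds with $\phi=C\sqrt K$.

Put $\mathcal R=\sigma^2(K\log D+h)/N$, and note that $\mathcal R\le\sigma^2$. Lemma 6(a) gives $\|Av\|^2+\lambda\|v\|_{\omega,1}\le C\mathcal R$. Consequently
$$
\frac{\log D}N\|v\|_{\omega,1}^2\le\frac{C\mathcal R^2}{\sigma^2}\le C\mathcal R.\tag{13}
$$
The bound on $\|\Delta v\|^2$ follows from (12) and (13). The bound on $v^{\mathsf T}\Sigma v$ follows from Lemma 7 and (13). ∎

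### 3.1 Exact support recovery

Here we assume that $W$ is Gaussian and that the bounds $K,h$ are known. Put
$$
J=\max\{0,\lceil\log_2(K/h)\rceil\},\qquad n=\lfloor N/(2J+2)\rfloor ,
$$
and split the data into $J+1$ batches of $2n$ rows.

To *reduce* a batch $(X,y)$ by a set $T$ with $|T|\le n$, choose $O\in\mathbb R^{2n\times n}$ with orthonormal columns and $O^{\mathsf T}X_T=0$, as a function of $X_T$ only. Then replace the batch by $(O^{\mathsf T}X_{T^c},O^{\mathsf T}y)$. On reduced batches we use the parameters of Theorem 2, with $t=2$ and with $n$ in place of $N$.

> **Algorithm 2 (Support recovery).**
>
> 1. Start with $T=\emptyset$. For each of the first $J$ batches, reduce it by $T$, run Algorithm 1, and add to $T$ all $d$ with $\omega_d|\hat\beta_d|\ge\lambda$. Abort if $|T|>n$.
> 2. For each feature $d$, reduce the last batch by $T\setminus\{d\}$. Maximize $u^{\mathsf T}a_d$, within a factor $2$, over admissible shields $Q$ and vectors $u$ satisfying
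> $$\|u\|\le1,\qquad (u^{\mathsf T}a_j)^2\le\eta^2\omega_j^2\quad(j\ne d).$$
> Let $\tilde\beta$ minimize (9) for this $Q$. Select $d$ if $\big|u^{\mathsf T}\big(b-\sum_{j\neq d}a_j\tilde\beta_j\big)\big|>\lambda$.

The program in Step 2 is convex, because $\omega_j^2$ is affine in $Q$.

**Theorem 8 (Support recovery).** *Suppose that Assumption F holds with Gaussian $W$, and that*
$$
n\ge C\Big(K+h+\min(K,h)^2+\frac{\sigma^2}{\min_{d\in S}(\delta_d\beta_d^*)^2}\Big)\log D .
$$
*Then Algorithm 2 selects exactly $S$ with probability at least $1-CD^{-2}$.*

**Remark 3.** Even for $F=0$ and $\Psi=\Delta=I$, exact recovery needs $N\gtrsim\sigma^2\log(D-K)/\min_{d\in S}(\beta^*_d)^2$ in the worst case [W09]. For $K\le D/2$, the signal-strength condition is therefore optimal up to the factor $J+1$.

*Proof.* We first check that reduction preserves the model. Write
$$
W_{T^c}=W_T\Psi_{TT}^{-1}\Psi_{TT^c}+W',
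$$
where $W'$ is independent of $W_T$. The row covariance of $W'$ is a Schur complement of $\Psi$, so its spectrum lies in $[\kappa^{-1},1]$. Since $O^{\mathsf T}W_T\Delta_{TT}=-O^{\mathsf T}F_T$, the reduced design equals $O^{\mathsf T}W'\Delta_{T^cT^c}$ plus a matrix whose columns lie in the range of $O^{\mathsf T}F$. Conditionally on $W_T$ and the earlier batches, the reduced data thus satisfy Assumption F with the same $h,\kappa,\delta_d$ and with coefficients $\beta^*_{T^c}$.

*Step 1.* Let $k_i=|S\setminus T|$ after $i$ rounds. In the next round, Theorem 2 gives
$$
\|v\|_{\omega,1}\le C_2\lambda(k_i+h).
$$
So at most $k_i+C_2(k_i+h)$ indices are added.

Suppose that $d\in S\setminus T$ lies outside the set $E'$ of (11) and is not added. The signal-strength condition gives
$$
\omega_d|v_d|\ge c\delta_d|\beta_d^*|-\lambda\ge2C_2\lambda .
$$
There are at most $(k_i+h)/2$ such indices. Thus $k_{i+1}\le8h+(k_i+h)/2$, and by induction $k_i\le2^{-i}K+17h$.

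Since $hJ\le2K$, we have $|T|\le CK\le n$ throughout. At the end of Step 1, $|S\setminus T|\le18\min(K,h)$.

*Step 2.* Fix $d$. The reduced problem has sparsity at most $k=18\min(K,h)+1$, and $\eta k$ is below any prescribed constant when $C$ is large. By Lemma 3, condition (8) holds with $\|v\|_M$ and $\phi=C\sqrt k$. Lemma 6(b) then gives
$$
\eta\|\tilde\beta-\beta^*\|_{\omega,1}\le C\eta k\lambda\le\lambda/2 .
$$
The vector $u$ depends only on the design, so $|u^{\mathsf T}\xi|\le\lambda/2$ with probability at least $1-D^{-3}$. It follows that
$$
\Big|u^{\mathsf T}\Big(b-\sum_{j\ne d}a_j\tilde\beta_j\Big)-(u^{\mathsf T}a_d)\beta_d^*\Big|\le\lambda.\tag{14}
$$
In particular, no $d\notin S$ is selected.

It remains to bound $u^{\mathsf T}a_d$ from below. In the notation of the reduced problem, put $\psi=\Psi^{-1}e_d$ and $u_0=(I-P)W\psi/\sqrt n$. Then
$$
\|u_0\|^2\le\psi^{\mathsf T}\hat\Psi\psi,\qquad u_0^{\mathsf T}a_j=(1-h/n)\,\delta_j(\hat\Psi\psi)_j .
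$$
We have $\|\psi\|\le\kappa$. By (6) and polarization, with probability at least $1-D^{-3}$,
$$
\|u_0\|\le C,\qquad \|\hat\Psi\psi-e_d\|_\infty\le C\eta .
$$
The weights of $P$ are comparable to $\delta_j$. Hence $(P,cu_0)$ is feasible, with slack, for a small constant $c$. Its objective value is at least a constant multiple of $\delta_d$, and so the computed vector has $u^{\mathsf T}a_d\ge c\delta_d$.

For $d\in S$ this gives $(u^{\mathsf T}a_d)|\beta_d^*|>2\lambda$, and (14) shows that $d$ is selected. A union bound over the $J$ rounds and the $D$ features completes the proof. ∎

### 3.2 Other design structures

Without Assumption F, the trace of an admissible shield still provides an error bound that can be computed from the design.

**Corollary 9 (Arbitrary designs).** *Let $X$ be any matrix and let $Q$ be an admissible shield of order $2$ computed from $X$, with $\eta\le\alpha/(256K)$. With probability at least $1-3D^{-3}$, any minimizer of (1) satisfies*
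$$
\|A(\hat\beta-\beta^*)\|^2\le\frac{C\sigma^2(\alpha^{-1}K\log D+\operatorname{tr}Q)}N .
$$
*Suppose in addition that the rows are i.i.d. $\mathcal N(0,\Sigma)$. Outside a further event of probability $e^{-cN}$, the same bound holds for the out-of-sample error whenever $N\ge C(K/\alpha+\operatorname{tr}Q)\log D$.*

The next corollary treats the second model of [KKMR24], where the error bound is also quadratic in $K$. The outlying eigenvalues may be arbitrarily small or large.

**Corollary 10 (Outlying eigenvalues).** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Suppose that, after some diagonal rescaling, all but $h$ eigenvalues of $\Sigma$ lie in $[\kappa^{-1},1]$. Run Algorithm 1 with $t=2$, $\alpha=1/(4\kappa)$ and $\eta=\alpha/(256K)$. If $N\ge CK(K+h)\log D$, then with probability at least $1-CD^{-3}$,*
$$
(\hat\beta-\beta^*)^{\mathsf T}\Sigma(\hat\beta-\beta^*)\le\frac{C\sigma^2K(\log D+h)}N .
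$$

*Proof of Corollaries 9 and 10.* For Corollary 9, Lemma 3 gives (8) with $\phi=\sqrt{2K/\alpha}$. Apply Lemma 6(a), and then Lemma 7 as in (13).

For Corollary 10, Remark 1 lets us assume that no rescaling is needed. Then $\Sigma^{-1}\preceq\kappa(I+VV^{\mathsf T})$ for some $V\in\mathbb R^{D\times h}$. Put $\varepsilon=\eta/10$, and choose $\delta\in(0,1]^D$ to maximize
$$
\varepsilon\sum_d\log\delta_d^2-\log\det(I+V^{\mathsf T}\Delta^2V).
$$
The maximum exists because the objective tends to $-\infty$ as any $\delta_d\to0$. The derivative with respect to $\log\delta_d^2$ is $\varepsilon-H_{dd}$, where
$$
H=\Delta V(I+V^{\mathsf T}\Delta^2V)^{-1}V^{\mathsf T}\Delta\succeq0 .
$$
Thus $H_{dd}\le\varepsilon$, with equality whenever $\delta_d<1$. Since $\operatorname{tr}H\le h$, at most $h/\varepsilon$ of the $\delta_d$ differ from $1$.

By interlacing, $\tilde\Sigma=\Delta^{-1}\Sigma\Delta^{-1}$ has at most $h'=\lceil h+h/\varepsilon\rceil\le CKh$ eigenvalues above $1$. Lower these eigenvalues to $1$ and call the result $\Psi$. We can then write $X=F+W\Delta$, where $F$ has rank at most $h'$ and $W$ is independent of $F$ with rows $\mathcal N(0,\Psi)$. Moreover,
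$$
\Psi^{-1}\preceq I+\tilde\Sigma^{-1}\preceq2\kappa(I+\Delta VV^{\mathsf T}\Delta)=2\kappa(I-H)^{-1}.
$$
Hence $\mathcal E=\Psi-\hat\Psi+H/(2\kappa)$ satisfies $\hat\Psi+\mathcal E\succeq I/(2\kappa)$.

The entries of $H$ have modulus at most $\varepsilon$, and $N\ge CK^2\log D$. By (7), the hypotheses of Lemma 5 hold with $s=2$, with $2\kappa$ in place of $\kappa$, and with $h'$ in place of $h$. Therefore $\operatorname{tr}\hat Q\le h'+1$, and Corollary 9 applies. ∎

## 4 Evidence for the quadratic term

The construction in this section is due to [KKMR24]; see also [BDT24]. The likelihood computation follows [BKW20]. We include the argument to record its dependence on $h$ and on the degree.

Put $k=\min(K,h)+1$, and define $\vartheta\in(0,1)$ by $\vartheta/(1-\vartheta)=9k$. Let $u\in\mathbb R^{D+1}$ be uniform among vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. From i.i.d. observations, consider testing
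$$
H_0:\ \mathcal N(0,I)\qquad\text{against}\qquad H_1:\ \mathcal N(0,I-\vartheta uu^{\mathsf T}).
$$

**Proposition 11.** *Suppose that $\varepsilon=k^2/(D+1)\le1$.*

*(a) Suppose an estimator has out-of-sample error at most $\sigma^2$, with probability $1-o(1)$, from $N$ samples of every $K$-sparse Gaussian factor model with $h$ factors and $\Psi=I$. Then $D+1$ calls to it give a consistent test from $N+O(\log D)$ observations.*

*(b) If $\ell(n+\ell)\le k^2$, then every polynomial $f$ of degree at most $\ell$ in $n$ observations satisfies*
$$
|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\varepsilon\,\mathrm{Var}_0f}.
$$

*Proof.* (a) Under $H_1$ the precision matrix is $I+9k\,uu^{\mathsf T}$. Fix $i$ in the support of $u$, and let $S$ be the rest of that support. The regression of coordinate $i$ on the others has support $S$ and noise variance $1/10$. Its features have covariance
$$
(I-\vartheta I_S)+\vartheta\big(I_S-u_{-i}u_{-i}^{\mathsf T}\big),
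$$
where $I_S$ is the coordinate projector onto $S$. This is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $k-1\le h$. The estimator therefore predicts coordinate $i$ with mean squared error at most $1/5$.

Under $H_0$, every predictor of one coordinate from the others has error at least $1$. Run the estimator for each coordinate, stopping any call that exceeds its time bound. On $C\log D$ fresh observations, reject $H_0$ if some empirical error is below $1/2$. Chi-square concentration and a union bound show that this test is consistent.

(b) Let $\mathcal L_u$ be the likelihood ratio given $u$. Let $u'$ be an independent copy of $u$, and put $\rho=u^{\mathsf T}u'$. A Gaussian integral gives
$$
\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=(1-\vartheta^2\rho^2)^{-n/2}.
$$
The Hermite components of degree $2j$ contribute exactly the term in $\rho^{2j}$, and those of odd degree vanish. By Cauchy–Schwarz, it suffices to show that
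$$
\sum_{1\le j\le\ell/2}\binom{n/2+j-1}{j}\mathbb E\rho^{2j}\le\varepsilon .
$$

The variable $k\rho$ is a sum of independent signs over the intersection of two random supports. The size of this intersection is hypergeometric with mean $\varepsilon$. Comparison with the binomial distribution gives
$$
\mathbb E\cosh(k\rho)\le e^{\varepsilon(\cosh1-1)}\le1+\varepsilon .
$$
Hence $\mathbb E\rho^{2j}\le\varepsilon(2j)!/k^{2j}$. Since $(2j)!/j!\le\ell^j$, the $j$th term of the sum is at most
$$
\varepsilon\Big(\frac{\ell(n+\ell)}{2k^2}\Big)^j\le\varepsilon2^{-j}.
$$
Summing over $j$ finishes the proof. ∎

The low-degree conjecture treats polynomials of degree about $t\log D$ as a proxy for algorithms that run in time $D^{O(t)}$. If it holds for this testing problem, and $\min(K,h)^2=o(D)$, then Proposition 11 matches the term $\min(K,h)^2/t$ of Remark 2 up to logarithms. Together with the statistical lower bound, this would determine the polynomial-time sample complexity, up to logarithms, for all $h\le K^2$. We do not prove that the additive term $h$ is necessary when $h>K^2$.

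## References

[BDT24] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[CBM20] D. Ćevid, P. Bühlmann, N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *JMLR*, 2020.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[dEJL07] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[DKWB21] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory*, 2021.

[E07] M. Elad. Optimized projections for compressed sensing. *IEEE Trans. Signal Process.*, 2007.

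[FKW20] J. Fan, Y. Ke, K. Wang. Factor-adjusted regularized model selection. *J. Econometrics*, 2020.

[G98] Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. *ICANN*, 1998.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GT01] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.

[JLYL21] S. Jana, H. Li, Y. Yamada, O. Lindenbaum. Support recovery with Projected Stochastic Gates: theory and application for linear models. arXiv:2110.15960.

[JM14] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[JR15] J. Jia, K. Rohe. Preconditioning the Lasso for sign consistency. *Electron. J. Statist.*, 2015.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

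[KS11] A. Kneip, P. Sarda. Factor models and variable selection in high-dimensional regression analysis. *Ann. Statist.*, 2011.

[O16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[SCPW12] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[V12] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.*, 2012.

[W09] M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, 2009.

[YLNK20] Y. Yamada, O. Lindenbaum, S. Negahban, Y. Kluger. Feature selection using stochastic gates. *ICML*, 2020.

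[ZZ14] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.
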